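\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{mydef}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dom}{dom}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\zbar}{\overline{z}}
\newcommand{\betabar}{\overline{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

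\title{Cyclic Proximal Splitting without Metric Subregularity:\\
Finite Length in Euclidean Spaces and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cyclic composition of any number of relaxed prox mappings of convex functions on $\Rbb^n$ has orbits of finite length as soon as it has a fixed point. The functions need not share a minimizer, and neither metric subregularity nor a Kurdyka--{\L}ojasiewicz inequality is assumed. The length is bounded by the initial distance to the fixed points times a constant that depends only on the dimension, the number of functions and the largest relaxation parameter. In particular the residual is $o(1/k)$. The same holds on every complete Riemannian manifold for orbits starting near a common minimizer. In proper, geodesically complete Hadamard spaces, finite length persists for compositions of two prox mappings that have a fixed point, but it can fail for three projectors onto sets with a common point. The main tool is a length estimate for sequences that are cyclically monotone up to an area term.
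\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H09, 47J25, 90C25; Secondary 49M27, 52A41, 53C23.}

\section{Fundamentals of Cyclic Splitting}\label{s:1}

Throughout, $(G,d)$ is a Euclidean space, a smooth complete Riemannian manifold, or a Hadamard space (a complete CAT$(0)$ space). We write $(1-\beta)x\oplus\beta y$ for the point at parameter $\beta$ on the geodesic from $x$ to $y$. In the first two settings $\beta>1$ is allowed, and the geodesic is then prolonged. For $f:G\to\Rbb\cup\{+\infty\}$ proper and lower semicontinuous (lsc), put
\[
\prox_f(x):=\argmin_{y\in G}\ f(y)+\tfrac12 d(x,y)^2 .
\]
Step sizes are absorbed into $f$. If $f$ is the indicator function of a set $C$, this is the projector $P_C$. We need the following standard facts.

\begin{lemma}[see \cite{Bac}]\label{t:Hadamard}
In a Hadamard space the metric is convex on $G\times G$, and
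\begin{equation}\label{e:quad}
d(x,y)^2+d(x',y')^2-d(x,y')^2-d(x',y)^2\le 2\,d(x,x')\,d(y,y').
\end{equation}
If $f$ is proper, lsc and convex, then $\prox_f$ is single-valued and nonexpansive, and $p=\prox_f(x)$ satisfies
\begin{equation}\label{e:proxineq}
f(y)+\tfrac12d(y,x)^2\ge f(p)+\tfrac12d(p,x)^2+\tfrac12 d(y,p)^2\qquad\forall y\in G.
\end{equation}
\end{lemma}

Given functions $f_1,\dots,f_N$ and parameters $\beta_i\in(0,2)$, we study the iteration
\begin{equation}\label{e:T}
x_{k+1}=Tx_k,\qquad T:=T_N\circ\dots\circ T_1,\qquad T_i:=(1-\beta_i)\Id\oplus\beta_i\prox_{f_i}.
\end{equation}
Let $\betabar:=\max_i\beta_i$ and $\Omega:=\bigcap_i\argmin f_i$. The problem is \emph{consistent} if $\Omega\ne\emptyset$. The \emph{residual} is $d(x_k,x_{k+1})$, and the \emph{length} of the orbit is the sum of the residuals.

Lauster and Luke \cite{LL} prove local linear convergence of iterations of this type in CAT$(\kappa)$ spaces, for consistent problems that are linearly metrically subregular. They end with two questions: what quantitative statements survive in the inconsistent case, and when is the regularity automatic? Linear convergence cannot hold without subregularity. We show that finite length, the usual consequence of such regularity, holds without it.

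\begin{thm}[finite length of proximal splitting]\label{t:proto}
Let $f_1,\dots,f_N$ be proper, lsc and convex, and let $(x_k)$ be generated by \eqref{e:T}.
\begin{enumerate}[(i)]
\item If $G=\Rbb^n$ and $\Fix T\neq\emptyset$, then, whether or not the problem is consistent,
\[
\sum_{k=0}^\infty|x_k-x_{k+1}|\le C\dist(x_0,\Fix T),
\]
where $C$ depends only on $n$, $N$ and $\betabar$.
\item If $G$ is an $n$-dimensional complete Riemannian manifold and $x_0$ is close enough to a given point of $\Omega$, then the length is at most $C\dist(x_0,\Omega)$, with $C$ of the same kind. Convexity is needed only near that point.
\item If $G$ is a proper, geodesically complete Hadamard space, $N=2$, $\beta_1=\beta_2=1$ and $\Fix T\ne\emptyset$, then the length is finite.
\end{enumerate}
In all three cases $d(x_k,x_{k+1})=o(1/k)$. Part (iii) is false for $N=3$, even for a consistent problem.
\end{thm}

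The three parts are proved as Theorems \ref{t:Euclid}, \ref{t:Riem} and \ref{t:singular}, and the counterexample is Proposition \ref{t:example}. Sections \ref{s:2} and \ref{s:3} develop the length estimate behind them.

\begin{remark}[earlier work]
Convergence in (i) is classical, because $T$ is averaged. Averagedness gives square summable residuals and the rate $o(k^{-1/2})$ \cite{DY}, but no bound on the length. Finite length is usually derived from an error bound or from the Kurdyka--{\L}ojasiewicz inequality \cite{ABS}, and convex functions on the plane can violate the latter \cite{BDLM,BP}.

The results known to us that need no such hypothesis rest on self-contractedness. They cover steepest descent curves \cite{MP}, the proximal point algorithm \cite{DDDL}, and curves in nonlinear spaces \cite{Oht,LOZ}. The closest is due to B\"ohm and Daniilidis \cite{BD}, who treat the proximal-gradient method and alternating projections onto \emph{two} sets in $\Rbb^n$. These are all descent methods. For $N\geq3$ the limit cycles of \eqref{e:T} admit no variational characterization \cite{BCC}, and the orbits need not be self-contracted (Remark \ref{r:limits}). For products of linear orthogonal projections, residuals of order $1/k$ follow from a sectorial bound on the numerical range \cite{DD,BS}. Part (i) gives a nonlinear counterpart in finite dimensions.
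\end{remark}

\section{Almost Cyclically Monotone Sequences}\label{s:2}

The residual $\Id-T$ is not a gradient. It does satisfy a subgradient inequality with a bilinear correction. Around a closed loop, the nonsymmetric part of this correction contributes an area.

Let $\Hcal$ be a Euclidean space with norm $\|\cdot\|$, let $\Lambda\geq1$, and let $B$ be a bilinear form on $\Hcal$, not necessarily symmetric, with
\begin{equation}\label{e:sector}
\|a\|^2\le B(a,a),\qquad B(a,b)\le\Lambda\|a\|\,\|b\|\qquad\forall a,b\in\Hcal .
\end{equation}

\begin{mydef}\label{d:acm}
Let $x_0,\dots,x_{K+1}\in\Rbb^n$ and $v_k:=x_k-x_{k+1}$. The sequence is \emph{almost cyclically monotone with constant $\Lambda$ and violation $\omega\in[0,1/24]$} if there are a form $B$ satisfying \eqref{e:sector}, numbers $F_k$, vectors $a_k\in\Hcal$ and speeds $\sigma_0\ge\dots\ge\sigma_K\ge0$ such that, for all indices in $\{0,\dots,K\}$,
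\begin{gather}
(1-\omega)\sigma_k\le|v_k|\le\sigma_k,\label{e:S0}\\
F_l-F_k\ge\ip{v_k}{x_l-x_k}-B(a_k,a_l-a_k)-\omega(\sigma_k+\sigma_l)|x_l-x_k|,\label{e:S1}\\
\|a_{k+1}-a_k\|^2+|v_{k+1}-v_k|^2\le\Lambda(\sigma_k^2-\sigma_{k+1}^2).\label{e:S2}
\end{gather}
\end{mydef}

Fix such a sequence and put $t_k:=\sigma_0+\dots+\sigma_{k-1}$, so that $|x_k-x_l|\le|t_k-t_l|$. Summing \eqref{e:S1} along a closed chain of indices $i_0,i_1,\dots,i_r=i_0$ eliminates $F$:
\begin{equation}\label{e:chain}
\sum_j\ip{v_{i_j}-v}{x_{i_{j+1}}-x_{i_j}}\le\sum_jB(a_{i_j}-a,\,a_{i_{j+1}}-a_{i_j})+\omega\sum_j(\sigma_{i_j}+\sigma_{i_{j+1}})|x_{i_{j+1}}-x_{i_j}|.
\end{equation}
Here $v\in\Rbb^n$ and $a\in\Hcal$ are arbitrary, since the increments sum to zero.

\subsection{Short Time Spans}

As long as the speed changes little, the sequence is nearly straight.

\begin{proposition}[straightness]\label{t:straight}
Let $q:=1-1/(12\Lambda^2)$, and let $k\le l\le K$ satisfy $\sigma_l^2\ge q\sigma_k^2>0$. Then
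\begin{enumerate}[(i)]
\item $|x_k-x_l|\ge\frac12(l-k)\sigma_k$;
\item some $m\in\{k,\dots,l\}$ satisfies $\ip{v_m}{x_k-x_m}\ge\sigma_k\big(\frac18(t_{l+1}-t_k)-\sigma_k\big)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $s:=l-k$ and $\Delta:=\sigma_k^2-\sigma_l^2\le\sigma_k^2/(12\Lambda^2)$. If $s=0$, take $m=k$. Assume $s\geq1$.

(i). Apply \eqref{e:chain} to the chain $k,l,l-1,\dots,k$ with $v=0$ and $a=a_k$. This gives
\[
\ip{v_k}{x_k-x_l}\ge\sum_{i=k}^{l-1}\ip{v_{i+1}}{v_i}-\sum_{i=k}^{l-1}B(a_{i+1}-a_k,\,a_i-a_{i+1})-4\omega s\sigma_k^2 .
\]
By \eqref{e:sector}, Cauchy--Schwarz and \eqref{e:S2}, the second sum is at most $\Lambda\big(\sum_i\|a_i-a_{i+1}\|\big)^2\le\Lambda^2s\Delta$. By \eqref{e:S0} and \eqref{e:S2},
\[
\ip{v_{i+1}}{v_i}=\tfrac12\big(|v_i|^2+|v_{i+1}|^2-|v_i-v_{i+1}|^2\big)\ge(1-2\omega)\sigma_k^2-\Delta-\tfrac12\Lambda\Delta .
\]
Hence $\ip{v_k}{x_k-x_l}\ge s\big((1-6\omega)\sigma_k^2-3\Lambda^2\Delta\big)\ge s\sigma_k^2/2$, and (i) follows.

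(ii). By (i),
\[
\sum_{m=k}^{l-1}\ip{v_m}{x_k-x_m}=\tfrac12\Big(|x_k-x_l|^2-\sum_{m=k}^{l-1}|v_m|^2\Big)\ge\Big(\frac{s^2}8-\frac s2\Big)\sigma_k^2 .
\]
One of the $s$ terms is therefore at least $(s/8-1/2)\sigma_k^2$. Now use $t_{l+1}-t_k\le(s+1)\sigma_k$.
\end{proof}

\subsection{Long Time Spans}

Over long spans the area can be large, and we use only chains with two or three points. For $\omega=0$ the next inequality is angle boundedness, a classical notion for monotone operators (see \cite{BH}).

\begin{proposition}[angle boundedness]\label{t:angle}
For $k\le m\le l\le K$,
\[
\ip{v_m-v_l}{x_k-x_m}\le2\Lambda^2\big(\ip{v_k-v_l}{x_k-x_l}+6\omega\sigma_k(t_l-t_k)\big).
\]
\end{proposition}
\begin{proof}
Put $M:=\ip{v_k-v_l}{x_k-x_l}$, $b_i:=a_i-a_l$ and $e:=2\omega\sigma_k(t_l-t_k)$. Use \eqref{e:chain} with $v=v_l$ and $a=a_l$. The chain $k,l,k$ gives $\|b_k\|^2\le M+2e$. The chain $k,l,m,k$ gives
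\begin{align*}
\ip{v_m-v_l}{x_k-x_m}&\le M+3e+B(b_m,b_k)-B(b_m,b_m)-B(b_k,b_k)\\
&\le M+3e+\tfrac14\Lambda^2\|b_k\|^2\le(1+\tfrac14\Lambda^2)(M+2e)+e .
\end{align*}
Since $M+2e\ge0$ and $\Lambda\geq1$, the right side is at most $2\Lambda^2(M+3e)$.
\end{proof}

\section{Quantitative Convergence}\label{s:3}

\begin{thm}[length of almost cyclically monotone sequences]\label{t:length}
For all $n$ and $\Lambda\ge1$ there are $\omega_0>0$ and $C_0$ with the following property. Every almost cyclically monotone sequence in $\Rbb^n$ with constant $\Lambda$ and violation $\omega\le\omega_0$ satisfies
\[
\sum_{k=0}^K\sigma_k\le C_0\diam\{x_0,\dots,x_{K+1}\}.
\]
\end{thm}

The two propositions above will separate an iterate from all much slower iterates by a hyperplane, up to a small drift. We first bound the total depth of such cuts. The idea of averaging a support function comes from the mean width argument of Manselli and Pucci \cite{MP}. Here it is combined with an induction on the dimension. It matters later that the constant is polynomial in $1/\epsilon$.

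\begin{lemma}[growth of upper envelopes]\label{t:envelope}
For each $n\ge0$ there is $A_n\geq 0$ with the following property. Let $\Ball$ be the closed unit ball of $\Rbb^n$, and let $h:\Ball\to\Rbb\cup\{+\infty\}$ be convex and lsc. Let $\varphi_0,\dots,\varphi_K$ be affine with $\varphi_0\le h$, and let $s_k\ge\sup_\Ball|\varphi_k-\varphi_{k-1}|$. Put $h_0:=h$, $h_k:=\max\{h_{k-1},\varphi_k\}$ and
\[
c_k:=\sup_\Ball(\varphi_k-h_{k-1})_+,\qquad W:=\max_k\sup_\Ball(\varphi_k-h)_+ .
\]
Then $\sum_{k=1}^Kc_k\le\epsilon\sum_{k=1}^Ks_k+(2/\epsilon)^{A_n}W$ for all $\epsilon\in(0,1]$.
\end{lemma}
\begin{proof}
For $n=0$ we have $\sum c_k=W$. Let $n\ge1$, and put
\[
L:=(16/\epsilon)^{A_{n-1}},\qquad\zeta:=\frac{\epsilon}{8L},\qquad\theta:=\frac{\epsilon}{2(L+1)},\qquad\ell(j,k):=s_{j+1}+\dots+s_k .
\]
Call a set \emph{thin} if it lies within distance $\zeta$ of a hyperplane that meets $\Ball$. A convex subset of $\Ball$ that is not thin contains $n+1$ points, each farther than $\zeta$ from the affine hull of its predecessors. Its volume is therefore at least $\zeta^n/n!$.

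We divide the indices into blocks $(a,b]$, starting with $a=0$. Given $a<K$, consider the increasing convex sets
\[
S_k:=\{u\in\Ball: h_a(u)\le\varphi_a(u)+\ell(a,k)\},\qquad k>a .
\]
Let $b$ be the first $k>a$ for which $S_k$ is not thin, or $b=K$ if there is none. The next block starts at $b$. Write $\ell:=\ell(a,b)$ and $W_{ab}:=\max_{a<k\le b}\sup_\Ball(\varphi_k-h_a)_+\le W$. We claim that
\begin{equation}\label{e:block}
\sum_{a<k\le b}c_k\le\tfrac{\epsilon}2\,\ell+(L+1)W_{ab}.
\end{equation}

Since $c_b\le W_{ab}$, only the indices $a<k<b$ need attention. If $c_k>0$, the supremum defining $c_k$ is attained at some $u_k$, and $h_a(u_k)\le\varphi_k(u_k)\le\varphi_a(u_k)+\ell(a,k)$. So all these points $u_k$ lie in the thin set $S_{b-1}$. After a rotation they lie in the slab
\[
U:=\{(y,t)\in\Ball:\ y\in\Rbb^{n-1},\ |t-t^*|\le\zeta\},\qquad|t^*|\le1 .
\]
Subtracting $\varphi_a$ from all the functions, we may assume that $\varphi_a=0\le h_a$. On the unit ball of $\Rbb^{n-1}$ define
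\[
\psi_k(y):=\varphi_k(y,t^*)+\zeta\,\ell(a,k),\qquad g(y):=\inf\{h_a(y,t):(y,t)\in U\}.
\]
Then $g$ is convex and lsc, $\psi_a=0\le g$, and $|\psi_k-\psi_{k-1}|\le(\sqrt2+\zeta)s_k\le2s_k$. The slope of $\varphi_k-\varphi_j$ is at most $\ell(j,k)$, so for $(y,t)\in U$ and $a\le j\le k$,
\[
(\varphi_k-\varphi_j)(y,t)\le(\psi_k-\psi_j)(y)\le(\varphi_k-\varphi_j)(y,t)+2\zeta\,\ell(j,k).
\]
At the projection of $u_k$, the left inequality shows that $\psi_k$ exceeds $g$ and all earlier $\psi_j$ by at least $c_k$. The right inequality with $j=a$ shows that $\psi_k-g\le W_{ab}+2\zeta\ell$. The induction hypothesis with $\epsilon/8$ now gives
\[
\sum_{a<k<b}c_k\le\tfrac\epsilon4\,\ell+L(W_{ab}+2\zeta\ell)=\tfrac\epsilon2\,\ell+LW_{ab},
\]
which proves \eqref{e:block}.

If $W_{ab}\le\theta\ell$, the right side of \eqref{e:block} is at most $\epsilon\ell$. Suppose that $W_{ab}>\theta\ell$ and that the block is not the last one, so that $S_b$ is not thin. Choose $k\in(a,b]$ and $u^*\in\Ball$ with $(\varphi_k-h_a)(u^*)=W_{ab}$. On $S_b$ the concave function $\varphi_k-h_a$ is at least $-2\ell\geq-2W_{ab}/\theta$. Hence it is at least $W_{ab}/2$ on $(1-\theta/6)u^*+(\theta/6)S_b$, and
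\[
\int_{\dom h}(h_b-h_a)\ge\frac{(\theta\zeta/6)^n}{2\,n!}\,W_{ab}.
\]
Over all blocks these integrals add up to $\int_{\dom h}(h_K-h)\le2^nW$. The last block has $W_{ab}\le W$. Summing \eqref{e:block} gives the assertion with the constant
\[
(L+1)\big(1+2^{n+1}n!\,(\theta\zeta/6)^{-n}\big),
\]
which is bounded by a power of $2/\epsilon$ depending only on $n$.
\end{proof}

\begin{corollary}[cuts with drift]\label{t:cuts}
Let $y_0,\dots,y_K\in\Rbb^n$ have diameter at most $D$, and let $|y_k-y_l|\le t_l-t_k\le\ell$ for $k\le l$. Let $\eta\in[0,1]$, and suppose that $|\nu_k|\le1$ and $c_k\ge0$ satisfy
\[
\ip{\nu_k}{y_k-y_l}\ge c_k-\eta(t_l-t_k)\qquad\text{for all }k<l .
\]
Then $\sum_{k<K}c_k\le2\epsilon\ell+(2/\epsilon)^{A_n}(D+\eta\ell)$ for all $\epsilon\in(0,1]$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{t:envelope} to $\varphi_j(u):=\ip{u}{y_{K-j}}-\eta t_{K-j}$ and $h:=\varphi_0$. At $\nu_k$, the function $\varphi_{K-k}$ exceeds all its predecessors by at least $c_k$. We may take $\sum s_j\le2\ell$, and $W\le D+\eta\ell$.
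\end{proof}

\noindent{\em Proof of Theorem \ref{t:length}.}
Discarding final indices with zero speed, we may assume $\sigma_K>0$. Let $D$ be the diameter and $\ell:=t_{K+1}$. Put $k_0:=0$. Given $k_j\le K$, put $\rho_j:=\sigma_{k_j}$. Let $k_{j+1}$ be the first index $k\in(k_j,K]$ with $\sigma_k^2<q\rho_j^2$, or $K+1$ if there is none. The numbers $\tau_j:=t_{k_{j+1}}-t_{k_j}$ add up to $\ell$. By Proposition \ref{t:straight}(i) and the geometric decay of $\rho_j$,
\begin{equation}\label{e:crude}
\tau_j\le2D+\rho_j,\qquad\sum_j\rho_j\le\frac{\sigma_0}{1-\sqrt q}\le48\Lambda^2D .
\end{equation}

Let $J$ be a positive integer, to be chosen below. Take $k=k_j$ and $l=k_i\le K$ with $i\ge j+J$. Then $|v_l|\le q^{J/2}\rho_j$. Proposition \ref{t:straight}(ii) provides $m\in[k_j,k_{j+1})$ with $\ip{v_m}{x_k-x_m}\ge\rho_j(\tau_j/8-\rho_j)$. Insert this in Proposition \ref{t:angle}, estimate both terms containing $v_l$ by Cauchy--Schwarz, and divide by $2\Lambda^2\rho_j$. We obtain
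\begin{equation}\label{e:cut}
\ip{\nu_j}{x_{k_j}-x_{k_i}}\ge c_j-\eta(t_{k_i}-t_{k_j})\qquad(i\ge j+J),
\end{equation}
where
\[
c_j:=\frac{(\tau_j/8-\rho_j)_+}{2\Lambda^2},\qquad\eta:=2q^{J/2}+6\omega,
\]
and $\nu_j:=v_{k_j}/\rho_j$ if $c_j>0$, $\nu_j:=0$ otherwise.

Provided $\eta\le1$, Corollary \ref{t:cuts} applies to the points $x_{k_j}$ with $j$ in any one residue class modulo $J$. For the last $j$ of each class we use \eqref{e:crude}, and for the others we use $\tau_j\le16\Lambda^2c_j+8\rho_j$. This yields
\[
\ell\le16\Lambda^2J\big(2\epsilon\ell+(2/\epsilon)^{A_n}(D+\eta\ell)\big)+2JD+384\Lambda^2D .
\]
Choose $\epsilon:=1/(128\Lambda^2J)$ and put $P(J):=16\Lambda^2J(256\Lambda^2J)^{A_n}$. Then
\[
\ell\le\big(\tfrac14+P(J)\eta\big)\ell+\big(P(J)+2J+384\Lambda^2\big)D .
\]
Since $P$ grows polynomially, we can fix $J$ with $2q^{J/2}P(J)\le1/8$. Put $\omega_0:=1/(48P(J))$. For $\omega\le\omega_0$ we have $P(J)\eta\le1/4$, so $\eta\le1$ and the terms in $\ell$ can be absorbed on the left.
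\hfill$\Box$

\section{Proximal Mappings}\label{s:4}

On $\Hcal:=(\Rbb^n)^N$ define
\[
\|a\|^2:=\sum_i\beta_i\big(1-\tfrac{\beta_i}2\big)|a^i|^2,\qquad
B(a,b):=\sum_i\beta_i\Big\langle a^i,\ b^i+\sum_{j<i}\beta_jb^j\Big\rangle,\qquad
\Lambda_0:=\frac{6N}{2-\betabar}.
\]
Expanding the square gives $B(a,a)=\|a\|^2+\frac12|\sum_i\beta_ia^i|^2$. By Cauchy--Schwarz,
\begin{equation}\label{e:Bbound}
B(a,b)\le\Lambda_0\|a\|\,\|b\|,\qquad\Big|\sum_i\beta_ia^i\Big|^2\le\Lambda_0\|a\|^2 .
\end{equation}
So \eqref{e:sector} holds with $\Lambda:=4\Lambda_0$. Let $\omega_0$ and $C_0$ be the corresponding constants of Theorem \ref{t:length}. They depend only on $n$, $N$ and $\betabar$.

One cycle starting from $x$ produces the points $u^0:=x$, $p^i:=\prox_{f_i}(u^{i-1})$ and $u^i:=T_iu^{i-1}$. Put $F(x):=\sum_i\beta_if_i(p^i)$, which is finite. A tilde marks the same objects for a second starting point $\tilde x$.

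\subsection{Euclidean Spaces}

\begin{thm}[finite length in $\Rbb^n$]\label{t:Euclid}
Let $f_1,\dots,f_N$ be proper, lsc and convex on $\Rbb^n$. Every orbit of \eqref{e:T} satisfies
\[
\sum_{k=0}^K|x_k-x_{k+1}|\le C_0\diam\{x_0,\dots,x_{K+1}\}\qquad\forall K .
\]
If $\Fix T\ne\emptyset$, then the length is at most $2C_0\dist(x_0,\Fix T)$. Moreover
\[
|x_k-x_{k+1}|\le\frac{2C_0\dist(x_0,\Fix T)}{k+1}\qquad\text{and}\qquad k\,|x_k-x_{k+1}|\to0 .
\]
\end{thm}
\begin{proof}
Put $a^i:=u^{i-1}-p^i\in\partial f_i(p^i)$ and $\alpha:=\tilde a-a$. Then $x-Tx=\sum_i\beta_ia^i$ and
\[
\tilde p^i-p^i=\tilde x-x-\alpha^i-\sum_{j<i}\beta_j\alpha^j .
\]
Multiply the inequalities $f_i(\tilde p^i)-f_i(p^i)\ge\ip{a^i}{\tilde p^i-p^i}$ by $\beta_i$ and add them:
\[
F(\tilde x)-F(x)\ge\ip{x-Tx}{\tilde x-x}-B(a,\tilde a-a).
\]
This is \eqref{e:S1} with $\omega=0$.

Monotonicity of $\partial f_i$ gives $\ip{\tilde u^{i-1}-u^{i-1}}{\alpha^i}\ge|\alpha^i|^2$. Hence
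\[
|\tilde u^i-u^i|^2\le|\tilde u^{i-1}-u^{i-1}|^2-\beta_i(2-\beta_i)|\alpha^i|^2,
\]
and so $|T\tilde x-Tx|^2+2\|\alpha\|^2\le|\tilde x-x|^2$. Take $x=x_k$, $\tilde x=x_{k+1}$ and $\sigma_k:=|v_k|$. Since $v_{k+1}-v_k=\sum_i\beta_i\alpha^i$, \eqref{e:S2} follows from \eqref{e:Bbound}. Theorem \ref{t:length} now gives the first claim.

Since $T$ is nonexpansive, the diameter of the orbit is at most $2\dist(x_0,\Fix T)$. The two rates follow because the residuals are nonincreasing and summable.
\end{proof}

\subsection{Riemannian Manifolds}

On a manifold the same computation carries curvature errors that are quadratic in the steps $a^i$. These steps can be much larger than the residual, because they nearly cancel over a cycle. Near a common minimizer, however, their \emph{squares} are small compared with the residual; see \eqref{e:gap}.

\begin{thm}[finite length on manifolds]\label{t:Riem}
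Let $G$ be a smooth complete Riemannian manifold of dimension $n$. Let $f_1,\dots,f_N$ be proper and lsc, let $\zbar\in\Omega$, and assume that each $f_i$ is geodesically convex near $\zbar$. Then there is $r>0$ such that every orbit of \eqref{e:T} with $d(x_0,\zbar)\le r$ is well defined, converges to a point of $\Omega$, and satisfies
\[
\sum_{k=0}^\infty d(x_k,x_{k+1})\le4C_0\dist(x_0,\Omega),\qquad k\,d(x_k,x_{k+1})\to0 .
\]
\end{thm}

We use normal coordinates at $\zbar$, with Euclidean norm $|\cdot|$. Tangent spaces are identified isometrically with $\Rbb^n$ by a smooth orthonormal frame that equals the coordinate frame at $\zbar$. Then $\lambda(x,y):=\exp_x^{-1}(y)\in\Rbb^n$ is smooth, $|\lambda(x,y)|=d(x,y)$, and
\begin{equation}\label{e:log}
\lambda(x,y)=A(x)(y-x)+O(|y-x|^2),
\end{equation}
where $A$ is a smooth matrix function with $A(\zbar)=\Id$. Constants in $O(\cdot)$ depend on the metric near $\zbar$, on $N$ and on the $\beta_i$, but not on $r$, which is taken small. We write $\Ball_r$ for the closed ball of radius $r$ about $\zbar$.

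Let $u\in\Ball_{2r}$. Minimizers $p$ of $f_i+\frac12d(u,\cdot)^2$ exist, and comparison with $\zbar$ shows that $d(u,p)\le d(u,\zbar)$. Varying $p$ along the geodesic towards a point $y\in\Ball_{4r}$ gives
\begin{equation}\label{e:subgrad}
f_i(y)\ge f_i(p)+\ip{\lambda(p,u)}{\lambda(p,y)} .
\end{equation}
The next lemma is a form of the almost firm nonexpansiveness of \cite{LL}. It holds at all pairs of points, and its violation is quadratic in the step.

\begin{lemma}[one step]\label{t:step}
Let $u,\tilde u\in\Ball_{2r}$ have prox points $p,\tilde p$ for $f_i$. Put
\[
a:=-\lambda(u,p),\quad\tilde a:=-\lambda(\tilde u,\tilde p),\quad\alpha:=\tilde a-a,\quad g:=|a|+|\tilde a|,\quad\delta:=d(u,\tilde u),
\]
and $w(t):=\lambda\big(\exp_u(-ta),\exp_{\tilde u}(-t\tilde a)\big)$. If $r$ is small, then
\begin{gather}
d(T_iu,T_i\tilde u)^2+\beta_i\big(1-\tfrac{\beta_i}2\big)|\alpha|^2\le(1+O(g^2))\,\delta^2,\label{e:firm}\\
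w(t)=\lambda(u,\tilde u)-t\alpha+O(g\delta)\qquad(0\le t\le2).\label{e:para}
\end{gather}
In particular, the prox point is unique.
\end{lemma}
\begin{proof}
Regard $u,\tilde u,a,\tilde a$ as free variables and consider the smooth function
\[
\Xi(u,\tilde u,a,\tilde a):=\lambda\big(\exp_u(-a),\exp_{\tilde u}(-\tilde a)\big)-\lambda(u,\tilde u)+\tilde a-a .
\]
It vanishes when $(u,a)=(\tilde u,\tilde a)$. Thus $\Xi=P\cdot(\tilde u-u)+Q\cdot(\tilde a-a)$ with smooth matrix functions $P$ and $Q$. Since $\Xi(u,u,0,\tilde a)=0$, we have $Q(u,u,0,0)=0$, and so $Q=O(\delta+g)$. Now
\[
w(t)=\lambda(u,\tilde u)-t\alpha+P(u,\tilde u,ta,t\tilde a)(\tilde u-u)+t\,Q(u,\tilde u,ta,t\tilde a)\alpha .
\]
Put $\hat\delta:=\delta+|\alpha|$. Differentiating in $t$ and using $|\alpha|\le\min\{g,\hat\delta\}$, we find
\begin{equation}\label{e:wder}
w=O(\hat\delta),\qquad\dot w=-\alpha+O(g\hat\delta),\qquad\ddot w=O(g|\alpha|+g^2\hat\delta).
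\end{equation}
Hence $H:=\frac12|w|^2$ satisfies $\ddot H=|\alpha|^2+O(g\hat\delta|\alpha|+g^2\hat\delta^2)$. By the first variation formula and \eqref{e:subgrad},
\[
\dot H(1)=\ip{\lambda(p,u)}{\lambda(p,\tilde p)}+\ip{\lambda(\tilde p,\tilde u)}{\lambda(\tilde p,p)}\le0 .
\]
Integrating twice gives
\[
2H(\beta_i)\le2H(0)-\beta_i(2-\beta_i)|\alpha|^2+O\big(g|\alpha|^2+g\delta|\alpha|+g^2\delta^2\big).
\]
Since $g\le4r$, Young's inequality yields \eqref{e:firm}. It follows that $\hat\delta=O(\delta)$, so \eqref{e:wder} implies \eqref{e:para}. Uniqueness is the case $\delta=0$ of \eqref{e:firm}.
\end{proof}

\noindent{\em Proof of Theorem \ref{t:Riem}.}
Take $\tilde u=z\in\Omega\cap\Ball_{2r}$ in \eqref{e:firm}. Then $\tilde a=0$, and the error $O(|a|^2r^2)$ can be absorbed:
\begin{equation}\label{e:Fejer}
d(T_iu,z)^2+\tfrac12\beta_i\big(1-\tfrac{\beta_i}2\big)|a|^2\le d(u,z)^2 .
\end{equation}
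So each $T_i$ maps $\Ball_r$ into itself. Taking for $z$ a point of $\Omega$ nearest to $x_0$, we see that the orbit has Euclidean diameter at most $4\dist(x_0,\Omega)$.

For the cycle starting from $x\in\Ball_r$, put $a^i:=-\lambda(u^{i-1},p^i)$, so that $a=a(x)\in\Hcal$. Summing \eqref{e:Fejer} with $z=\zbar$ gives
\begin{equation}\label{e:gap}
\tfrac12\|a(x)\|^2\le d(x,\zbar)^2-d(Tx,\zbar)^2\le2r\,d(x,Tx),\qquad\sum_k\|a(x_k)\|^2\le2r^2 .
\end{equation}
For two points $x,\tilde x\in\Ball_r$ write $\alpha:=\tilde a-a$, $g:=\|a\|+\|\tilde a\|$ and $\delta:=d(x,\tilde x)$. Iterating Lemma \ref{t:step} gives
\begin{gather}
d(Tx,T\tilde x)^2+\|\alpha\|^2\le(1+O(g^2))\,\delta^2,\label{e:firmT}\\
\lambda(Tx,T\tilde x)=\lambda(x,\tilde x)-\sum_i\beta_i\alpha^i+O(g\delta),\label{e:paraT}\\
\lambda(p^i,\tilde p^i)=\lambda(x,\tilde x)-\alpha^i-\sum_{j<i}\beta_j\alpha^j+O(g\delta).\nonumber
\end{gather}
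By \eqref{e:log}, $\lambda(p^i,u^{i-1})=a^i+O(g^2)$. Therefore \eqref{e:subgrad} yields
\[
F(\tilde x)-F(x)\ge\Big\langle\sum_i\beta_ia^i,\ \lambda(x,\tilde x)\Big\rangle-B(a,\alpha)-O(g^2\delta).
\]
Write $v:=x-Tx$ and $\tilde v:=\tilde x-T\tilde x$ in coordinates. Since $\lambda(u^{i-1},u^i)=-\beta_ia^i$, \eqref{e:log} and \eqref{e:gap} give
\[
\sum_i\beta_ia^i=A(x)v+O(\|a\|^2)=v+O(r|v|),\qquad g^2=O\big(r(|v|+|\tilde v|)\big).
\]
Also $\lambda(x,\tilde x)=\tilde x-x+O(r|\tilde x-x|)$. Consequently
\begin{equation}\label{e:S1M}
F(\tilde x)-F(x)\ge\ip{v}{\tilde x-x}-B(a,\tilde a-a)-O(r)(|v|+|\tilde v|)\,|\tilde x-x| .
\end{equation}

Now take $x=x_k$ and $\tilde x=x_{k+1}$, and write $\alpha_k,g_k,\delta_k$ for the corresponding quantities. Then $\delta_k=O(g_k)$, $\delta_{k+1}=O(\delta_k)$ and $\sum_kg_k^2\le8r^2$. By \eqref{e:paraT} and \eqref{e:log},
\[
A(x_k)(v_{k+1}-v_k)=\sum_i\beta_i\alpha_k^i+O(g_k\delta_k).
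\]
With \eqref{e:Bbound} this gives $|v_{k+1}-v_k|^2\le3\Lambda_0\|\alpha_k\|^2+O(g_k^2\delta_k^2)$. For a large constant $\Gamma$, independent of $r$, define
\[
\sigma_k:=(1+\Gamma r)\,\delta_k\prod_{j\ge k}(1+\Gamma g_j^2)^{1/2}.
\]
Then \eqref{e:firmT} gives
\[
\sigma_k^2-\sigma_{k+1}^2\ge\|\alpha_k\|^2+\tfrac12\Gamma g_k^2\delta_k^2,
\]
so the speeds are nonincreasing and \eqref{e:S2} holds with $\Lambda=4\Lambda_0$. Moreover $|v_k|\le\sigma_k\le(1+O(r))|v_k|$. Together with \eqref{e:S1M}, this shows that the orbit is almost cyclically monotone with violation $O(r)$.

For small $r$, Theorem \ref{t:length} bounds $\sum_k\sigma_k$ by $4C_0\dist(x_0,\Omega)$. Since $\delta_k\le\sigma_k$ and $\sigma_k$ is nonincreasing, both estimates follow. Finally, $a(x_k)\to0$, so all the prox points converge to the limit of the orbit. This limit lies in $\Omega$ by \eqref{e:subgrad} with $y=\zbar$ and lower semicontinuity.
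\hfill$\Box$

\begin{corollary}[Hadamard manifolds]\label{t:HadMan}
On a Hadamard manifold, let the $f_i$ be proper, lsc and convex with $\Omega\ne\emptyset$, and let $\betabar\le1$. Then every orbit of \eqref{e:T} has finite length and residuals $o(1/k)$.
\end{corollary}
\begin{proof}
Let $z\in\Omega$ and $p=\prox_{f_i}(u)$. By \eqref{e:proxineq} and convexity of $d(\cdot,z)^2$,
\[
d(T_iu,z)^2\le d(u,z)^2-\beta_i\big(d(u,p)^2+2f_i(p)-2f_i(z)\big).
\]
So the orbit is bounded and its cluster points lie in $\Omega$. Apply Theorem \ref{t:Riem} at one of them.
\end{proof}

\subsection{Singular Hadamard Spaces}

A Hadamard space is \emph{proper} if closed balls are compact, and \emph{geodesically complete} if every geodesic segment extends to a ray. Such a space may have no coordinates in which convex sets are nearly convex. As in \cite{LN}, we embed a ball by finitely many distance functions. Adding the positive orthant to the image of a convex set then restores convexity.

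\begin{lemma}[convexification]\label{t:convexify}
Let $U$ be a closed ball of radius $R>0$ in a proper, geodesically complete Hadamard space. There are points $q_1,\dots,q_I$ such that $\Phi:=(d(\cdot,q_i))_{i\le I}$ has the following property. For every nonempty convex $S\subset U$ and every $x\in U$, there is $\nu\in\Rbb^I$ with $|\nu|\le1$ and
\[
\ip{\nu}{\Phi(x)-\Phi(y)}\ge\tfrac12\dist(x,S)\qquad\forall y\in S .
\]
\end{lemma}
\begin{proof}
Let $\{q_i\}$ be a finite $R/2$-net of the concentric ball of radius $3R$. Given $x\ne y$ in $U$, prolong the geodesic from $y$ through $x$ to a point $q$ with $d(y,q)=2R$, and choose $q_i$ within $R/2$ of $q$. Put $t:=d(x,y)/(2R)$ and $x':=(1-t)y\oplus tq_i$. Convexity of the metric gives $d(x,x')\le d(x,y)/4$. Hence
\[
d(y,q_i)-d(x,q_i)\ge d(y,x')-d(x,x')\ge\tfrac12d(x,y).
\]
It follows that $\Phi(x)$ is at distance at least $\frac12\dist(x,S)$ from $\Phi(S)+\Rbb^I_+$. This set is convex, because $S$ and the components of $\Phi$ are convex. Now separate $\Phi(x)$ from it, taking $\nu=0$ if $\dist(x,S)=0$.
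\end{proof}

Convergence of the following scheme is due to Banert \cite{Ban}. We bound its length.

\begin{thm}[two functions in singular spaces]\label{t:singular}
Let $G$ be a proper, geodesically complete Hadamard space, and let $f_1,f_2$ be proper, lsc and convex. If $T=\prox_{f_2}\circ\prox_{f_1}$ has a fixed point, then every orbit has finite length and residuals $o(1/k)$.
\end{thm}
\begin{proof}
The orbit lies in a ball $U$ about a fixed point. Read the index of $f$ modulo $2$, and put $u_0:=x_0$ and $u_m:=\prox_{f_m}(u_{m-1})$, so that $x_k=u_{2k}$. The numbers $s_m:=d(u_m,u_{m+2})$ are nonincreasing. Put $\sigma_k:=s_{2k}$. By \eqref{e:proxineq}, the energies
\[
E_m:=f_m(u_m)+f_{m+1}(u_{m+1})+\tfrac12d(u_m,u_{m+1})^2\qquad(m\ge1)
\]
satisfy $E_m-E_{m+1}\ge s_m^2/2$.

Let $E(y,y'):=f_2(y)+f_1(y')+\frac12d(y,y')^2$, a convex function. Fix $k\geq1$ and write $o,p,q$ for $u_{2k-1},u_{2k},u_{2k+1}$. Apply \eqref{e:proxineq} at $p$ and at $q$:
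\begin{align*}
2E(y,y')-2E_{2k}\ge{}&\big[d(p,o)^2+d(y,q)^2-d(y,o)^2-d(p,q)^2\big]\\
&+\big[d(y,y')^2+d(p,q)^2+d(y,p)^2+d(y',q)^2-d(y,q)^2-d(y',p)^2\big].
\end{align*}
By \eqref{e:quad}, the second bracket is nonnegative and the first is at least $-2s_{2k-1}d(y,p)$. Thus $E(y,y')\ge E_{2k}-\sigma_{k-1}d(y,x_k)$.

The set $S_k:=\{y\in U:E(y,y')\le E_{2k+1}\text{ for some }y'\}$ is convex and contains $x_l$ for all $l>k$. We have shown that $\sigma_{k-1}\dist(x_k,S_k)\ge\sigma_k^2/2$, whence
\[
\dist(x_k,S_k)\ge\sigma_k-\tfrac12\sigma_{k-1}.
\]
The map $\Phi$ of Lemma \ref{t:convexify} is $\sqrt I$-Lipschitz. Apply Corollary \ref{t:cuts} to $\Phi(x_1),\dots,\Phi(x_{K+1})$ with $\eta=0$ and $c_k=\frac12(\sigma_k-\frac12\sigma_{k-1})_+$. For $\ell:=\sigma_0+\dots+\sigma_K$ we get
\[
\tfrac14\ell-\tfrac12\sigma_0\le2\epsilon\sqrt I\,\ell+(2/\epsilon)^{A_I}\sqrt I\,\diam U .
\]
The choice $\epsilon=1/(16\sqrt I)$ bounds $\ell$ independently of $K$. The rate follows because $\sigma_k$ is nonincreasing.
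\end{proof}

\section{Proximal Splitting Methods}

The iteration \eqref{e:T} contains several familiar methods. With indicator functions it is the method of relaxed cyclic projections. It also contains the incremental method with constant steps in Algorithm \ref{alg:inc}.

\begin{algorithm}[h]
\SetKwInOut{Input}{Parameters}\SetKwInOut{Output}{Initialization}
\Input{Proper lsc convex $g_1,\dots,g_M$ on $\Rbb^n$; convex $h_1,\dots,h_M$ with $L_i$-Lipschitz gradients; step sizes $\gamma_i\in(0,2/L_i)$.}
\Output{Choose $x_0\in\Rbb^n$.}
\For{$k=0,1,2,\dots$}{
$x_{k+1}=\prox_{\gamma_Mg_M}\circ(\Id-\gamma_M\nabla h_M)\circ\dots\circ\prox_{\gamma_1g_1}\circ(\Id-\gamma_1\nabla h_1)(x_k)$
}
\caption{Incremental Proximal Gradients}\label{alg:inc}
\end{algorithm}

Indeed, $\Id-\nabla h_i/L_i$ is a nonexpansive gradient of a convex function, hence a prox mapping by Moreau's characterization \cite{Mor}. So $\Id-\gamma_i\nabla h_i$ is a relaxed prox mapping with parameter $\gamma_iL_i$. Theorem \ref{t:Euclid} applies with $N=2M$, and every bounded orbit has finite length. On manifolds, Theorem \ref{t:Riem} covers the four families of mappings in the main theorem of \cite{LL}, including the metric projected gradient mapping $P_C\circ((1-\beta)\Id\oplus\beta\prox_g)$.

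\begin{remark}[limits of the estimate]\label{r:limits}
\begin{enumerate}[(i)]
\item Length has to be measured over complete cycles. The steps within a cycle need not be summable, even for two intersecting sets in the plane \cite{BT}. By nonexpansiveness, the bound of Theorem \ref{t:Euclid} does hold for each of the sequences $(T_i\cdots T_1x_k)_k$.
\item No analogue holds in Hilbert space, where alternating projections may fail to converge in norm \cite{Hun}.
\item The constant must depend on $N$. Project cyclically onto the lines in the plane at angles $i\pi/N$, $i=1,\dots,N$, with $N\geq3$. On the last line $T=-c\Id$ with $c=\cos^N(\pi/N)$, so the length is $|x_0|(1+c)/(1-c)$. This is unbounded in $N$. In view of the length bound of \cite{DDDL}, these orbits are not self-contracted for large $N$.
\item Firm nonexpansiveness alone gives no such bound. Let $T$ be the average of the identity and the rotation of the plane by $2\theta$. Then the length is $|x_0|\cot(\theta/2)$, which is unbounded as $\theta\to0$.
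\item The exponent in $o(1/k)$ is optimal. For $N=1$, $\beta_1=1$ and $f_1(x)=|x|^m$ on $\Rbb$ with $m>2$, the residual is of exact order $k^{-1-1/(m-2)}$.
\end{enumerate}
\end{remark}

Lytchak and Petrunin \cite{LP} found three disjoint convex sets in a product of two tripods whose cyclic projections are not asymptotically regular. So Theorem \ref{t:singular} cannot extend to three functions. We adapt their configuration to show that a common point does not repair this. Thus Theorem \ref{t:Riem} fails in singular CAT$(0)$ spaces.

\begin{proposition}[three sets in a singular space]\label{t:example}
Let $Y$ be the union of three rays with a common origin, and let $G:=Y\times Y\times\Rbb$, a proper and geodesically complete Hadamard space. For each integer $m\ge2$ there are closed convex sets $C_1,C_2,C_3\subset G$ with a common point, and an orbit of $P_{C_3}P_{C_2}P_{C_1}$ converging to that point, such that
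\[
d(x_k,x_{k+1})\ge c\,k^{-m/(2m-2)}\qquad(k\geq1)
\]
for some $c>0$. In particular the length is infinite.
\end{proposition}
\begin{proof}
Let $Q_i$ be the product of the $i$th ray with itself and with $\Rbb$. This is a flat convex subset of $G$, with coordinates $s,t\ge0$ and $z$. Use instead $h=(s+t)/\sqrt2$, $w=(s-t)/\sqrt2$ and $z$, so that $Q_i=\{|w|\le h\}$. For $i\ne j$, the squared distance between $(h,w,z)\in Q_j$ and $(h',w',z')\in Q_i$ is
\begin{equation}\label{e:tripod}
(h+h')^2+(w+w')^2+(z-z')^2 .
\end{equation}
Put $C_i:=\{(h,w,z)\in Q_i:h\ge|z|^m\}$. These sets are closed and convex, and they meet at the origin.

Let $z>0$, and define $z'\in(0,z)$ by $z=z'+2m(z')^{2m-1}$. We claim that $P_{C_i}$ sends $(z^m,\pm z^m,z)\in C_j$ to $((z')^m,\mp(z')^m,z')$. Minimizing half of \eqref{e:tripod} over $C_i$ is a convex program. At the stated point the Karush--Kuhn--Tucker conditions hold, with multiplier $z^m-(z')^m$ for the constraint $\mp w'\le h'$ and multiplier $2(z')^m$ for the constraint $|z'|^m\le h'$. This proves the claim.

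Start at $(1,1,1)\in C_3$. After $l$ projections the point is $(z_l^m,(-1)^lz_l^m,z_l)$. Here $z_l\to0$ and $z_{l+1}^{2-2m}-z_l^{2-2m}\to2m(2m-2)$, so $z_l^m$ is of exact order $l^{-m/(2m-2)}$. The points $x_k$ and $x_{k+1}$ both lie in $Q_3$, and their $w$-coordinates have opposite signs. Hence $d(x_k,x_{k+1})\ge z_{3k}^m$.
\end{proof}

As $m\to\infty$ the exponent tends to $1/2$. For three sets in this space, the exponent in the classical rate $o(k^{-1/2})$ therefore cannot be improved.

\section{Open Problems}

The inconsistent case with $N\ge3$ is settled here only in flat space. Our argument on manifolds depends on \eqref{e:gap}, which needs a common minimizer, and the example of \cite{LP} rules out a theorem for all Hadamard spaces. Symmetric spaces of noncompact type, such as the positive definite matrices, are the natural next case. A second question is the size of $C_0$. The induction in Lemma \ref{t:envelope} makes it grow very quickly with the dimension, and we do not know its true order. Finally, Theorem \ref{t:singular} uses convexity of the metric. We do not know whether it extends to consistent problems in singular CAT$(\kappa)$ spaces with $\kappa>0$.

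\begin{thebibliography}{99}\small
\bibitem{ABS} H.~Attouch, J.~Bolte and B.~F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, \emph{Math. Program.} 137 (2013), 91--129.
\bibitem{Bac} M.~Ba\v{c}\'ak, \emph{Convex Analysis and Optimization in Hadamard Spaces}, De Gruyter, 2014.
\bibitem{BS} C.~Badea and D.~Seifert, Ritt operators and convergence in the method of alternating projections, \emph{J. Approx. Theory} 205 (2016), 133--148.
\bibitem{BCC} J.-B. Baillon, P.~L. Combettes and R.~Cominetti, There is no variational characterization of the cycles in the method of periodic projections, \emph{J. Funct. Anal.} 262 (2012), 400--408.
\bibitem{BH} J.-B. Baillon and G.~Haddad, Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones, \emph{Israel J. Math.} 26 (1977), 137--150.
\bibitem{Ban} S.~Banert, Backward--backward splitting in Hadamard spaces, \emph{J. Math. Anal. Appl.} 414 (2014), 656--665.
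\bibitem{BT} H.~H. Bauschke and T.~T. Tung, The G\"unt\"urk--Thao theorem revisited: polyhedral cones and limiting examples, arXiv:2601.07002.
\bibitem{BD} A.~B\"ohm and A.~Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, arXiv:2003.04201.
\bibitem{BDLM} J.~Bolte, A.~Daniilidis, O.~Ley and L.~Mazet, Characterizations of {\L}ojasiewicz inequalities: subgradient flows, talweg, convexity, \emph{Trans. Amer. Math. Soc.} 362 (2010), 3319--3363.
\bibitem{BP} J.~Bolte and E.~Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.
\bibitem{DDDL} A.~Daniilidis, G.~David, E.~Durand-Cartagena and A.~Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, arXiv:1211.3227.
\bibitem{DY} D.~Davis and W.~Yin, Convergence rate analysis of several splitting schemes, in \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}, Springer, 2016.
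\bibitem{DD} B.~Delyon and F.~Delyon, Generalization of von Neumann's spectral sets and integral representation of operators, \emph{Bull. Soc. Math. France} 127 (1999), 25--41.
\bibitem{Hun} H.~Hundal, An alternating projection that does not converge in norm, \emph{Nonlinear Anal.} 57 (2004), 35--61.
\bibitem{LL} F.~Lauster and D.~R. Luke, Convergence of proximal splitting algorithms in CAT$(\kappa)$ spaces and beyond, arXiv:2105.05691.
\bibitem{LOZ} N.~Lebedeva, S.~Ohta and V.~Zolotov, Self-contracted curves in spaces with weak lower curvature bound, arXiv:1902.01594.
\bibitem{LN} A.~Lytchak and K.~Nagano, Geodesically complete spaces with an upper curvature bound, \emph{Geom. Funct. Anal.} 29 (2019), 295--342.
\bibitem{LP} A.~Lytchak and A.~Petrunin, Cyclic projections in Hadamard spaces, arXiv:2104.09026.
\bibitem{MP} P.~Manselli and C.~Pucci, Maximum length of steepest descent curves for quasi-convex functions, \emph{Geom. Dedicata} 38 (1991), 211--227.
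\bibitem{Mor} J.-J. Moreau, Proximit\'e et dualit\'e dans un espace hilbertien, \emph{Bull. Soc. Math. France} 93 (1965), 273--299.
\bibitem{Oht} S.~Ohta, Self-contracted curves in CAT$(0)$-spaces and their rectifiability, \emph{J. Geom. Anal.} 30 (2020), 936--967.
\end{thebibliography}

\end{document}
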